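# Capacity Theorems and On-line Algorithms in Double-layered Food Packing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the exponential rate of accuracy that an automatic combination weigher can sustain when no item may stay in it for more than $L$ packing operations ($3\le L\le\infty$). We treat single-layered systems and double-layered systems of upright and diagonal types, as the number $n$ of slots tends to infinity. Item weights are independent and have a common bounded density on a bounded positive interval. The target weight is proportional to $n$. It is large enough for the limit $L$ to be met with slack, and small enough to be reached with the lightest possible items. The answer is the Shannon capacity $H$ of the move sequences of one slot, taken at the rate at which items must leave. For every $R<H$, an on-line algorithm based on dynamic programming never makes an underweight package, never violates the limit, and gives each package an excess weight of at most $\mathrm e^{-Rn}$, except with exponentially small probability. For every $R>H$, any policy misses this tolerance on a positive fraction of the packages, even if it knows all future weights. If, in addition, the range of the weights is sufficiently narrow and their mean is tuned to the target, the optimal mean excess is $\lambda^{-n+o(n)}$ for an explicit eigenvalue $\lambda$. Without a limit, boosters raise $\lambda$ from 2 to 3. Under every finite limit, the upright type has a strictly larger $\lambda$ than the diagonal type.

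**Key words:** Combination Weighers, Double Layers of Hoppers, Duration Limit, On-line Algorithms, Shannon Capacity, Dynamic Programming.

## 1. Introduction

An *automatic combination weigher* holds weighed portions of food, called *items*, in hoppers. At each packing operation it releases a subset of the items whose total weight is at least a target $T$, and it refills the emptied hoppers. The excess over $T$ is given away, and items that wait too long lose their freshness. Karuno, Nagamochi and Wang$^{(1)}$ modeled two double-layered systems, the *upright* and *diagonal* types, in which each of $n$ weighing hoppers feeds a booster hopper. They optimized a single operation in $O(nT)$ time. They then simulated long series of operations to see how the accuracy and the waiting times depend on $n$ and on the type.

The question behind those simulations is what accuracy can be sustained when waiting times are limited, and which type sustains more. An analysis of one operation does not answer it. The items left in the hoppers were rejected by earlier choices, so their weights are not independent. A good choice now may also force the release of many old items later.

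We answer the question for large $n$. We assume independent weights with a common bounded density, a fixed limit $L\ge3$ on durations (possibly $L=\infty$), and a target proportional to $n$ in the feasible range of Eq. (1) below. The moves that one slot may make under the limit form a constrained code. Let $H$ be its capacity at the required rate of release. Theorems 1 and 2 show that $H$ is the threshold exponent for the tolerance that almost all packages can meet, and that knowledge of future weights does not change it.

The mean excess is more delicate, since it is affected by events of exponentially small probability. For a sufficiently narrow range of weights, we bound its exponent from both sides. The bounds coincide when the mean item weight is tuned to the target (Corollary 1). We also compare the two types (Corollary 2). With tuned feeds, the upright type has the larger capacity under every finite limit. Without a limit, the diagonal type has the larger capacity when fewer than $2n/3$ items go into a package.

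The main step is to control the dependence among leftover items. Our algorithm picks uniformly from a large set of acceptable subsets. We prove that the joint law of the current weights then stays below a polynomial multiple of the independent law at all times. This reduces an unlimited series of operations to a single one. A feedback rule keeps the numbers of items of each duration close to their maximum-entropy values.

Earlier work on weighers includes exact algorithms for one operation$^{(1),(2)}$, statistical studies$^{(3)}$, heuristics for setting the feed of each hopper$^{(4),(5)}$, and simulations of double-layered machines$^{(6)}$. Markov chains have been used for the related problem of bounded-space bin covering$^{(7)}$. For a single set of independent numbers, the exponentially small error of the best subset sum is well understood$^{(8)-(11)}$. We know of no earlier determination of the sustainable rate for any of the three systems. We borrow the capacity of a constrained code and its maximum-entropy chain from Shannon$^{(12)}$ and Parry$^{(13)}$. For the single-layered type, $H$ is a capacity of constant-weight run-length-limited sequences$^{(14)}$. Our treatment of one operation combines the Fourier method$^{(8),(10)}$, a counting argument of Odlyzko$^{(15)}$, and the device of reserving some items to shift the target$^{(11)}$. The comparison of laws is in the spirit of planting arguments$^{(16)}$.

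## 2. Problem Description

### 2.1. Moves of Slots

A system has $n$ *slots*. A slot of the *single* type is one weighing hopper. A slot of the upright or diagonal type is a weighing hopper together with its booster. Let $h\in\{1,2\}$ be the number of hoppers in a slot.

At each operation every slot makes a *move*. It may keep its items. Its other moves are as follows.

- Single type: release the item.
- Upright type: release the item in the booster, or release both items.
- Diagonal type: release the item in the booster, or release the item in the weighing hopper.

An empty booster receives the item of its weighing hopper, and all hoppers are filled before the next operation. An *action* $\alpha$ is a vector of $n$ moves, and $S(\alpha)$ is the total weight that it releases. The *duration* of an item is 1 at the first operation at which it is present, and it grows by one at each later operation.

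The *clearing move* releases the item (single), both items (upright), or the item in the booster (diagonal). It releases $\tau_{\max}$ items, where $\tau_{\max}=2$ for the upright type and $\tau_{\max}=1$ otherwise. Two consecutive clearing moves remove all items that were in the slot.

### 2.2. Formulations

An instance is given by the type and the following data. Everything except $n$ and $T$ is fixed as $n\to\infty$.

- Each slot is fed by its own infinite sequence of items. All weights are independent. They have a common density that is at most $M$ and vanishes outside $[a,b]$, where $0<a<b$.
- $\mu$: the mean weight. We call $\rho=(b-a)/\mu$ the *spread*.
- $L\in\{3,4,\dots\}\cup\{\infty\}$: the limit on durations.
- $T=\tau\mu n$: the target weight. We call $\tau$ the *load*.

We assume that

$$h/L<\tau\le\tau_{\max}\,a/\mu. \tag{1}$$

A slot must release at least $h$ items in every $L$ operations, and the first inequality leaves some slack for this. The second guarantees that clearing all slots reaches the target. It implies $\tau<\tau_{\max}$.

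A *policy* chooses actions $\alpha_1,\alpha_2,\dots$ so that, with certainty, every package weighs at least $T$ and no duration exceeds $L$. It may be randomized. It is *on-line* if it uses only the weights of items that have already entered. An *off-line* policy may use all weights. The *excess* of package $t$ is $g_t=S(\alpha_t)-T$, and we write $\bar g_N=N^{-1}\sum_{t\le N}g_t$.

We study the mean excess and the fraction of packages with $g_t\le\varepsilon$. The latter is the analogue for real weights of the accomplished rate of Ref. (1).

### 2.3. Capacity of a Slot

For finite $L$, the *state* of a slot is the list of its durations, with the weighing hopper first. The states and moves form a directed graph $\Gamma=(V,E)$.

| Type | States | Successors |
|---|---|---|
| Single | $1\le i\le L$ | $i+1,\ \ 1$ |
| Upright | $(i,j),\ 1\le i\le j\le L$ | $(i+1,j+1),\ (1,i+1),\ (1,1)$ |
| Diagonal | $(i,j),\ 1\le i<j\le L$ | $(i+1,j+1),\ (1,i+1),\ (1,j+1)$ |

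An edge is present only if its head belongs to $V$. Let $c(e)$ be the number of items released on edge $e$. It equals the number $c(s)$ of entries 1 in the head $s$ of $e$.

Two clearing moves lead from any state to the *root*, which is $1$, $(1,1)$ or $(1,2)$, respectively. Every state can be reached from the root. Indeed, the states $(1,j)$ are reached through $(j-1,j-1)$ in the upright type and through $(1,j-1)$ in the diagonal type, and all others are reached by keeping. Thus $\Gamma$ is strongly connected. For $L=\infty$, we let $\Gamma$ have one vertex and one loop for each move.

Let $A(\theta)$ be the matrix with entries $\sum_{e:s\to s'}\mathrm e^{\theta c(e)}$, and let $\lambda(\theta)$ be its Perron eigenvalue. The *capacity* at load $\tau$ is

$$H=H(\tau)=\inf_{\theta\in\mathbb R}\{\log\lambda(\theta)-\theta\tau\}. \tag{2}$$

For $L=\infty$ and $z=\mathrm e^\theta$, the eigenvalue is $1+z$ (single), $1+z+z^2$ (upright) or $1+2z$ (diagonal).

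Every cycle of $\Gamma$ releases between $h/L$ and $\tau_{\max}$ items per move. Both extremes occur: keep the items as long as possible, or always clear. Hence $\log\lambda(\theta)\ge\max\{\theta h/L,\theta\tau_{\max}\}$, and by Eq. (1) the infimum is attained. From now on $\theta$ denotes a minimizer.

Let $u,v$ be positive left and right Perron eigenvectors of $A(\theta)$ with $u\cdot v=1$. For a state $s$ and an edge $e:s\to s'$, put

$$\pi_s=u_sv_s,\qquad q_e=\frac{\mathrm e^{\theta c(e)}v_{s'}}{\lambda(\theta)v_s},\qquad p_e=\pi_sq_e. \tag{3}$$

Then $p>0$, and both its out-sums and its in-sums equal $\pi$. Moreover, $\sum_ep_ec(e)=\lambda'(\theta)/\lambda(\theta)=\tau$. It follows that $H=-\sum_ep_e\log q_e$, so $0<H\le\log3$.

We call $\tau^*=\lambda'(0)/\lambda(0)$ the *tuned load*, and we write $\lambda=\lambda(0)$. The positive circulation (3) for $\theta=0$ is a positive combination of all simple cycles, so $h/L<\tau^*<\tau_{\max}$. Since $\log\lambda(\cdot)$ is convex, at the tuned load we may take $\theta=0$, and $H(\tau^*)=\log\lambda$ is the maximum of the capacity.

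## 3. Lower Bounds

We first count action sequences. For finite $L$, the durations in a slot follow a path of $\Gamma$ after the first $L$ operations. (A diagonal slot starts outside $V$, with equal durations.) Therefore the sum of $\mathrm e^{\theta\cdot(\text{number of items released})}$ over the possible move sequences of length $N$ of one slot is at most $K_0\lambda(\theta)^N$, where $K_0$ does not depend on $N$. The same holds for $L=\infty$. Multiplying over the slots gives the following.

**Lemma 1** The number of possible action sequences of length $N$ that release $J$ items in total, with $|J-\tau nN|\le\kappa N$, is at most $K_0^n\exp\{N(nH+|\theta|\kappa)\}$.

The items released by a slot form an initial segment of its sequence, with at most $h$ omissions. By the strong law of large numbers, almost surely the weight released in $N$ operations is $\mu J+o(N)$, uniformly over all action sequences. Here $n$ is fixed and $N\to\infty$. Hence every policy satisfies

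$$|J-\tau nN|\le N\bar g_N/\mu+o(N). \tag{4}$$

**Theorem 1** Assume Eq. (1).

(i) For every $n$, every off-line policy satisfies, almost surely,
$$\liminf_{N\to\infty}\bar g_N\ \ge\ \frac{\mathrm e^{-nH-|\theta|}}{\mathrm eM}.$$

(ii) For every $R>H$ there is $\beta>0$ such that, for all large $n$, every off-line policy satisfies, almost surely,
$$\liminf_{N\to\infty}\frac1N\,\#\{t\le N: g_t>\mathrm e^{-Rn}\}\ \ge\ \beta .$$

**Proof.** Fix an action sequence whose packages are nonempty. The packages consist of disjoint sets of items, which are determined by the sequence. Their weights are therefore independent and have densities at most $M$.

(i) Let $x>0$ be smaller than the stated bound. Then $x<\mu$, since $\mu\ge1/(2M)$. For a fixed sequence, the probability that all $g_t\ge0$ and $\bar g_N\le x$ is at most $(MNx)^N/N!\le(\mathrm eMx)^N$. By Eq. (4), for large $N$ only the sequences of Lemma 1 with $\kappa=1$ can have $\bar g_N\le x$. The probability that one of them does so is at most $K_0^n(\mathrm e^{nH+|\theta|}\mathrm eMx)^N$. This is summable in $N$, and the Borel–Cantelli lemma applies.

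(ii) Let $0<\beta<(R-H)/(R+2b|\theta|/\mu)$. If at most $\beta N$ of the first $N$ packages miss the tolerance, then $\bar g_N\le1+2bn\beta$. By Eq. (4), we may take $\kappa=1+(1+2bn\beta)/\mu$. There are at most $2^N$ choices for the set of packages that miss. For large $n$, the probability that a suitable sequence exists is thus at most

$$K_0^n\exp\{N(nH+|\theta|\kappa)\}\;2^N\,(M\mathrm e^{-Rn})^{(1-\beta)N}.$$

The coefficient of $N$ in its logarithm is $n\{H+2b|\theta|\beta/\mu-(1-\beta)R\}+O(1)$, which is negative for large $n$. The Borel–Cantelli lemma applies again. ■

If we count all sequences, using $\theta=0$, then Eq. (4) is not needed. The proof of (i) then gives

$$\liminf_{N\to\infty}\bar g_N\ \ge\ \lambda^{-n}/(\mathrm eM)\quad\text{almost surely} \tag{5}$$

for every target $T>0$. This remains true if each slot has its own density bounded by $M$.

## 4. Dynamic Programming

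The algorithm has a small parameter $\eta>0$ and a large integer parameter $B\ge3/\eta$. Put $m=\lfloor n/B\rfloor$. Throughout this section $n$ is large. Implied constants never depend on $n$, on the operation number, or on the indices $k,l,\sigma$ introduced below.

### 4.1. Menus of Actions

A *block* is a set of slots together with a multiset of moves, one for each slot. Its *arrangements* are the distinct ways of assigning these moves to these slots. A *switch* is a block of two slots with two different moves. Given a partition of the slots into blocks, its *menu* is the set of all actions obtained by choosing one arrangement in each block.

We first prescribe how many slots are to use each edge of $\Gamma$. The index $l$ below is the number of items released beyond $n\tau$, and $k$ is the index of the previous operation.

**Lemma 2** Let $L$ be finite. There are $\delta,K>0$, depending only on the type, $L$ and $\tau$, with the following property. For all integers $|k|,|l|\le\delta n$, there are $y^k\in\mathbb Z^V$ with sum $n$ and $x^{kl}\in\mathbb Z^E$ such that:

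(a) $x^{kl}$ has out-sums $y^k$ and in-sums $y^l$, and $x_e^{kl}\ge np_e/2$;

(b) $x^{k,l+1}-x^{kl}=O(1)$ and $\sum_ex^{kl}_ec(e)=n\tau+l+O(1)$;

(c) $\displaystyle\sum_{e:s\to s'}x^{kl}_e\log\frac{y^k_s}{x^{kl}_e}\ \ge\ nH-\theta l-\frac{K(k^2+l^2)}n-O(1)$.

**Proof.** We claim that some $d\in\mathbb R^V$ satisfies

$$\sum_sd_s=0,\qquad\sum_sd_s\log v_s=0,\qquad\sum_sd_sc(s)=1. \tag{6}$$

Otherwise $c$ is an affine function of $\log v$. Since $c$ is not constant, states with equal $c$ would then have equal $v$. Consider the states $L-1$ and $L$ in the single type, or $(1,L-1)$ and $(1,L)$ in the other types. They have equal $c$, because $L\ge3$. The successors of the second are a proper subset of the successors of the first. The eigenvalue equation therefore gives them different values of $v$, which proves the claim.

Let $y^k$ be an integer vector with sum $n$ within distance $O(1)$ of $n\pi+kd$. Form the bipartite graph with a tail copy and a head copy of $V$, and with edge set $E$. It is connected. In the single and upright types, every tail is adjacent to the head copy of the root. In the diagonal type, the tail $(i,j)$ is adjacent to the head $(1,i+1)$, and for $j<L$ the tail $(1,j)$ joins the heads $(1,2)$ and $(1,j+1)$. In all types, every head is adjacent to some tail.

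Fix a spanning tree, and put $x_e^{kl}=\lfloor np_e\rfloor$ outside it. By removing leaves one at a time, we see that the prescribed out-sums and in-sums determine integer values on the tree. These values depend linearly on the data. The data $(n\pi,n\pi,np)$ give the solution $np$. Hence

$$x^{kl}=np+O(1+|k|+|l|),\qquad x^{k,l+1}-x^{kl}=O(1).$$

This proves (a) for small $\delta$. It also proves (b), because $\sum_ex_e^{kl}c(e)=\sum_sy^l_sc(s)$.

Write $x=x^{kl}$. The left side of (c) equals

$$-\sum_ex_e\log q_e-\sum_{e:s\to s'}x_e\log\frac{x_e}{y^k_sq_e}.$$

By Eqs. (3) and (6), the first term is

$$n\log\lambda(\theta)-\theta\sum_ex_ec(e)+\sum_s(y^k_s-y^l_s)\log v_s=nH-\theta l+O(1).$$

By $\log z\le z-1$, the second sum is at most $\sum_e(x_e-y^k_sq_e)^2/(y^k_sq_e)$, which is $O((1+k^2+l^2)/n)$. ■

**Menus for finite $L$.** The algorithm keeps a *record* $\sigma$. It consists of an index $k$ and a *nominal state* in $V$ for each slot, with $y_s^k$ slots in nominal state $s$. Nominal durations will always be at least the true ones. For $|l|\le\delta n$, the menu $F(\sigma,l)$ distributes $x_e^{kl}$ copies of each move $e$ as follows.

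Fix two edges leaving the root. The first $4m$ slots whose nominal state is the root form $2m$ switches with these two moves. For large $B$, this uses at most half of the copies of either move.

For each state $s$, list the remaining $n_s$ slots in that state in increasing order. Alongside them, list the remaining moves out of $s$ in a fixed order, with equal moves consecutive. Form $\lceil n_s/B\rceil$ blocks by taking the residue classes of the positions modulo $\lceil n_s/B\rceil$.

When an action of $F(\sigma,l)$ is executed, each nominal state follows its edge and $k$ is replaced by $l$. By Lemma 2(a), the result is again a record. Each move changes durations monotonically, so the nominal durations remain upper bounds on the true ones.

**Menus for $L=\infty$.** The record is the operation number $t$ modulo $B$, and we put $k=0$. Slot $i$ is *scheduled* to make the clearing move when $t\equiv i$ or $t\equiv i+1\pmod B$. When $t\equiv i+2$, it is scheduled to make a move that releases the item in its weighing hopper. Each slot scheduled at operation $t$ forms a block by itself.

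Suppose that these slots release $J_0$ items and that $n'=n-O(n/B)$ slots remain. Fix $d\in\mathbb R^E$ with $\sum_ed_e=0$ and $\sum_ed_ec(e)=1$. Let $x^l$ be an integer vector with sum $n'$ within distance $O(1)$ of

$$n'p+\{l+(n-n')\tau-J_0\}d .$$

For small $\delta$ and large $B$, its entries are at least $np_e/2$. We distribute these moves among the $n'$ slots by the same switches and residue classes as above. The computation of Lemma 2(c) now gives

$$\sum_ex^l_e\log\frac{n'}{x_e^l}\ \ge\ nH-\theta l-\frac{Kl^2}n-O(n/B),\qquad K=\sum_e\frac{d_e^2}{p_e}, \tag{7}$$

where the implied constant does not depend on $B$.

In both cases, let $\bar S(\sigma,l)$ be the average of $S(\alpha)$ over $\alpha\in F(\sigma,l)$.

**Lemma 3** If $B$ is large enough in terms of $\eta$, the menus have the following properties.

(a) Every block has at most $B$ slots, and there are at least $2m$ switches.

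(b) Every action of $F(\sigma,l)$ releases $n\tau+l+O(1)$ items, at least one of which has duration 1.

(c) $\bar S(\sigma,l+1)-\bar S(\sigma,l)=O(1)$, whatever the weights are.

(d) $\log|F(\sigma,l)|\ge nH-\theta l-K(k^2+l^2)/n-\eta n$.

**Proof.** Property (a) and the count in (b) hold by construction. For finite $L$, some edge out of the root releases an item of nominal duration 1, and every edge is used. For $L=\infty$, a slot with $t\equiv i+2$ releases an item of duration 1.

For (c), the partition into blocks does not depend on $l$. Changing $l$ by one changes $O(1)$ entries of the lists of moves, and hence $O(1)$ blocks.

For (d), the implied constants in this paragraph do not depend on $B$. For a vector $z$ with at most three entries, put $\Psi(z)=\sum_ez_e\log(\sum_{e'}z_{e'}/z_e)$. This function is homogeneous of degree one. A block with move counts $z$ has at least $\mathrm e^{\Psi(z)}/(B+1)^3$ arrangements. The counts of a block differ by at most 1 from their averages over the blocks of the same state. Replacing them by the averages changes $\Psi$ by $O(\log B)$. There are $O(n/B)$ blocks, and setting aside the switches costs $O(n/B)$ more. Thus $\log|F(\sigma,l)|$ is at least the left side of Lemma 2(c), or of Eq. (7), minus $O(n\log B/B)$. ■

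We decrease $\delta$ so that $|\theta|\delta+2K\delta^2\le H/2$, and we take $\eta\le H/6$. Then every menu has $|F|\ge\mathrm e^{2\eta n}$. Note that $\delta$ and $K$ do not depend on $\eta$, on $B$, or on the density.

### 4.2. The Algorithm

For finite $L$, we start from a fixed record $\sigma^0$ with $k=0$. Each operation proceeds as follows.

**Algorithm Menu_DP**

1. Find an integer $l$ of smallest absolute value with $|l|\le\delta n$ and $|\bar S(\sigma,l)-T|\le\sqrt n$. If there is none, go to Step 4.
2. Put $F=F(\sigma,l)$ and $\varepsilon=\mathrm e^{\eta n}/|F|$. Round each weight down to a multiple of $\varepsilon/(2n)$. Let $\mathcal A$ be the set of actions in $F$ whose rounded weight lies in $[T,T+2\varepsilon]$. If $|\mathcal A|<|F|\varepsilon/n$, go to Step 4.
3. Execute a uniformly random action of $\mathcal A$ and update the record. Such an operation is *regular*, and it ends here.
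4. (*Reset*) Make the clearing move in all slots, at this operation and at the next one. Then resume, with $\sigma=\sigma^0$ if $L$ is finite.

Rounding lowers a total weight by less than $\varepsilon$. Hence every action of $\mathcal A$ has weight in $[T,T+3\varepsilon]$, and $\mathcal A$ contains every action of $F$ with weight in $[T+\varepsilon,T+2\varepsilon]$.

A reset reaches the target by Eq. (1). For finite $L$, the clearing move is available in every state, and a reset leaves every slot at the root. The durations of the root are bounded by those of any nominal state. For $L=\infty$, a reset agrees with the scheduled clearing moves. Thus Menu_DP is an on-line policy, and no duration exceeds $\Lambda$, where $\Lambda=L$ for finite $L$ and $\Lambda=B+2$ otherwise.

Steps 2 and 3 use a counting version of the recursion of Ref. (1). Measure weights in the rounding unit, and let $T'=O(nT/\varepsilon)$ be the upper end of the window. Let $Z_j(r)$ count the arrangements of the first $j$ blocks that have rounded weight $r$. Then $Z_0(r)$ is 1 for $r=0$ and 0 otherwise, and

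$$Z_j(r)=\sum_{\omega}Z_{j-1}\bigl(r-W(\omega)\bigr),\qquad0\le r\le T'. \tag{8}$$

Here $\omega$ runs over the at most $3^B$ arrangements of block $j$, and $W(\omega)$ is its rounded weight. The table gives $|\mathcal A|$, and randomized backtracking gives a uniform element of $\mathcal A$. Step 1 takes $O(n^2)$ arithmetic operations, so one packing operation takes $O(nT')$ in total. This bound is pseudo-polynomial, since $T'$ grows exponentially with $n$.

### 4.3. One Operation with Independent Weights

In this subsection the current weights $w$ are independent and have the given density. We write $|U|$ for the Lebesgue measure of a set $U\subseteq\mathbb R$.

**Lemma 4** Let $\mathcal Z$ be a nonempty set of 0-1 vectors. Given $w$, let $\nu$ be the law of $z\cdot w$ for $z$ uniform in $\mathcal Z$. For every fixed Borel set $U$ and every integer $r\ge1$,

$$\mathbb E\,\nu(U)^r\le\bigl(M|U|+2^r/|\mathcal Z|\bigr)^r.$$

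**Proof.** Draw $z_1,\dots,z_r$ independently and uniformly from $\mathcal Z$. The left side is the probability that all $z_j\cdot w$ lie in $U$. Let $I$ be the set of indices $j$ such that $z_j$ is outside the linear span of its predecessors.

A subspace of dimension at most $r$ projects injectively onto some set of at most $r$ coordinates, so it contains at most $2^r$ 0-1 vectors$^{(15)}$. Thus a given set $I$ occurs with probability at most $(2^r/|\mathcal Z|)^{r-|I|}$.

The vectors $z_j$, $j\in I$, form a nonsingular integer matrix on some $|I|$ coordinates. Its determinant has absolute value at least 1. Given the other weights, $(z_j\cdot w)_{j\in I}$ therefore has density at most $M^{|I|}$. It lies in $U^I$ with probability at most $(M|U|)^{|I|}$. Summing over $I$ proves the bound. ■

We also use the following standard estimate (Ref. (17), Chapter V, Lemma 1). Let $X_j$ be independent and centered, with $\varsigma^2=\sum_j\mathbb EX_j^2>0$ and $\ell=\varsigma^{-3}\sum_j\mathbb E|X_j|^3$. Then

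$$\bigl|\mathbb E\,\mathrm e^{\mathrm i\xi\sum_jX_j}-\mathrm e^{-\varsigma^2\xi^2/2}\bigr|\le16\,\ell\,|\varsigma\xi|^3\,\mathrm e^{-\varsigma^2\xi^2/3}\qquad\text{for }|\varsigma\xi|\le1/(4\ell). \tag{9}$$

**Lemma 5** Fix a menu $F=F(\sigma,l)$, and let $\varepsilon=\mathrm e^{\eta n}/|F|$. With probability at least $1-\mathrm e^{-2n}$ the following holds: if $|\bar S(\sigma,l)-T|\le\sqrt n$, then at least $|F|\varepsilon/n$ actions of $F$ have weight in $[T+\varepsilon,T+2\varepsilon]$.

**Proof.** Note that $3^{-n}\le\varepsilon\le\mathrm e^{-\eta n}$. Divide the blocks into three parts. Parts 2 and 3 consist of $m$ switches each, and part 1 is the rest. Given the weights, a uniform action of $F$ has weight $S_1+S_2+S_3$, with independent terms. Their laws $\nu_1,\nu_2,\nu_3$ depend on disjoint sets of weights. Define the probability densities

$$G_1(x)=\nu_1([x,x+\varepsilon])/\varepsilon,\qquad G=G_1*\nu_2 .$$

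A hat denotes the characteristic function.

*Part 1 is spread out.* Since $B\ge3/\eta$, part 1 has $|F|/4^m\ge\mathrm e^{\eta n/2}/\varepsilon$ arrangements. Apply Lemma 4 with $r=\lfloor\eta n/2\rfloor$. By Markov's inequality, a fixed interval of length $2\varepsilon$ has $\nu_1$-mass above $n\varepsilon$ with probability at most $((2M+1)/n)^r$. Every interval of length $\varepsilon$ that meets $[0,2bn]$ lies in one of $O(n3^n)$ fixed intervals of length $2\varepsilon$. So, except with probability $\mathrm e^{-\Omega(n\log n)}$, we have $G_1\le n$, and hence $\int G_1^2\le n$.

*Part 2 removes high frequencies.* Let $\Delta_j$ be the difference between the weights of the two arrangements of switch $j$ in part 2. It is a nonzero combination of weights with coefficients $0,\pm1$. The $\Delta_j$ are thus independent, have densities at most $M$, and satisfy $|\Delta_j|\le4b$. Also

$$|\hat\nu_2(\xi)|=\prod_j|\cos(\xi\Delta_j/2)|.$$

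Put $\xi_0=1/(8Bb)$. For $|\xi|\ge\xi_0$ and $0<\gamma<1$, we have

$$\Pr\{|\sin(\xi\Delta_j/2)|\le\gamma\}\le K_1\gamma,\qquad K_1=M(8b+4\pi/\xi_0).$$

Call $\xi$ *resonant* if $|\sin(\xi\Delta_j/2)|\le\gamma$ for at least $m/2$ indices $j$. Fix a constant $\gamma$ so small that $2^m(K_1\gamma)^{m/2}\le\mathrm e^{-6n}$. Then each $\xi$ with $|\xi|\ge\xi_0$ is resonant with probability at most $\mathrm e^{-6n}$.

Condition on part 1, and use Plancherel's identity, Fubini's theorem and Markov's inequality. Except with probability $\mathrm e^{-3n}$, the integral of $|\hat G_1|^2$ over the resonant $\xi$ with $|\xi|\ge\xi_0$ is at most $2\pi n\,\mathrm e^{-3n}$. At a nonresonant frequency, $|\hat\nu_2|^2\le\mathrm e^{-\gamma^2m/2}$. Therefore

$$\int_{|\xi|\ge\xi_0}|\hat G(\xi)|^2\,d\xi=\mathrm e^{-\Omega(n)}. \tag{10}$$

Except with probability $\mathrm e^{-6n}$, the frequency $\xi_0$ itself is not resonant. Then at least $m/2$ of the $|\Delta_j|$ exceed $2\gamma/\xi_0$. So the variance $\varsigma^2$ of $S_1+S_2$, given the weights, is $\Theta(n)$.

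*Low frequencies are Gaussian.* Let $\phi$ be the normal density with the mean and variance of $S_1+S_2$. Each block weight lies in $[0,2Bb]$, so $\ell\le2Bb/\varsigma$, and Eq. (9) applies for $|\xi|\le\xi_0$. Moreover, $\hat G$ differs from $\hat\nu_1\hat\nu_2$ by at most $\varepsilon|\xi|$. Hence

$$\int_{|\xi|\le\xi_0}|\hat G-\hat\phi|^2\,d\xi=O(\varsigma^{-3})+O(\varepsilon^2).$$

Together with Eq. (10) and the Gaussian tail of $\hat\phi$, this gives $\int(G-\phi)^2=O(n^{-3/2})$.

Let $Q$ be the interval of radius $(4b+2)\sqrt n$ about the mean of $S_1+S_2$. On $Q$ we have $\phi\ge2c_0/\sqrt n$ for a constant $c_0>0$. Consequently the set

$$U=\{x\in Q:G(x)<c_0/\sqrt n\}$$

has measure $O(n^{-1/2})$.

*Part 3 avoids $U$.* The set $U$ depends only on the weights in parts 1 and 2. Condition on them, and apply Lemma 4 to $\nu_3$ with $r=\lfloor m/2\rfloor$. Then $\nu_3(T+\varepsilon-U)\le1/4$, except with probability at most

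$$\{4(M|U|+2^{-m/2})\}^r=\mathrm e^{-\Omega(n\log n)}.$$

By Chebyshev's inequality, $\nu_3$ has mass at least $3/4$ within $4b\sqrt n$ of its mean. If $|\bar S(\sigma,l)-T|\le\sqrt n$, every such point $y$ satisfies $T+\varepsilon-y\in Q$. The fraction of actions with weight in $[T+\varepsilon,T+2\varepsilon]$ is then

$$\varepsilon\int G(T+\varepsilon-y)\,\nu_3(dy)\ \ge\ \frac{c_0\,\varepsilon}{2\sqrt n}\ \ge\ \frac\varepsilon n .$$

The exceptional probabilities add up to less than $\mathrm e^{-2n}$. ■

### 4.4. A Series of Operations

We return to the actual run of Menu_DP. Call an operation a *decision* unless it is the second operation of a reset. Let $\sigma_t$ and $w_t$ be the record and the current weights at operation $t$. The next lemma transfers estimates from independent weights to $w_t$, at a cost that does not grow with $t$.

**Lemma 6** For every $t$ and every nonnegative measurable function $\Phi$,

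$$\mathbb E\bigl[\Phi(\sigma_t,w_t)\,\mathbf 1\{t\text{ is a decision}\}\bigr]\ \le\ \{1+3Mn(2\delta n+1)\}^{\Lambda}\ \max_\sigma\mathbb E\,\Phi(\sigma,w),$$

where $w$ is a vector of independent weights with the given density.

**Proof.** Put $t_0=\max\{1,t-\Lambda+1\}$. Condition on the history up to and including the action at operation $t_0-1$, before the hoppers are refilled. If $t_0=1$, there is no conditioning. Call the items that enter afterwards *new*. Their weights are still independent and have the given density. All items present at operation $t$ are new, because no duration exceeds $\Lambda$.

A *scenario* specifies, for each $j=t_0,\dots,t-1$, whether operation $j$ is regular or belongs to a reset. If it is regular, the scenario also specifies an index $l_j$ and an action $\alpha_j$ of the corresponding menu $F_j$. A scenario determines all records, the items in each package, and the items present at operation $t$.

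Given all weights, Steps 2 and 3 show that the algorithm follows a given scenario with probability at most

$$\prod_{j\text{ regular}}\frac{n}{|F_j|\,\varepsilon_j}\ \mathbf 1\{T\le S(\alpha_j)\le T+3\varepsilon_j\}.$$

By Lemma 3(b), each regular package contains an item of duration 1, and this item is new. Choose one such item in each of these packages. The chosen items are distinct, and none of them is present at operation $t$. Integrating over their weights replaces the $j$-th indicator by a factor of at most $3M\varepsilon_j$, and it does not affect $\Phi$. The scenario therefore contributes at most

$$\Bigl(\prod_{j\text{ regular}}\frac{3Mn}{|F_j|}\Bigr)\max_\sigma\mathbb E\,\Phi(\sigma,w).$$

Now sum over the scenarios, beginning with the last operation. At each operation a reset contributes a factor 1. Each of the at most $2\delta n+1$ menus contributes $|F_j|\cdot3Mn/|F_j|=3Mn$. There are fewer than $\Lambda$ operations. ■

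**Theorem 2** Assume Eq. (1).

(i) For every $R<H$, there are parameters of Menu_DP and a constant $c_1>0$ such that, for all large $n$,
$$\sup_{t\ge1}\ \Pr\{g_t>\mathrm e^{-Rn}\}\le\mathrm e^{-c_1n}.$$

(ii) There is $\rho_0>0$, depending only on the type, $L$ and $\tau$, with the following property. If $\rho\le\rho_0$, then Menu_DP with suitable parameters satisfies
$$\sup_{t\ge1}\ \mathbb E\,g_t\le\exp\{-n(H-\theta^2\rho^2)+o(n)\}.$$

**Proof.** The average $\bar S(\sigma,l)$ is a linear form in at most $2n$ weights. Its coefficients lie in $[0,1]$ and do not depend on the weights. By Lemma 3(b), its expectation under independent weights is $T+\mu l+O(1)$. Let $Y(\sigma,w)$ be the maximum over $l$ of its absolute deviation from this expectation, divided by $\mu$. Hoeffding's inequality and a union bound give

$$\Pr\{Y(\sigma,w)>y\}\le O(n)\,\mathrm e^{-y^2/(\rho^2n)}.$$

Put $Y_t=Y(\sigma_t,w_t)$ at a decision, and $Y_t=0$ otherwise. By Lemma 6,

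$$\Pr\{Y_t>y\}\le n^{O(1)}\mathrm e^{-y^2/(\rho^2n)}\qquad(y\ge0). \tag{11}$$

For a sufficiently large constant $K_2$, an index $l\ge Y_t+K_2$ gives $\bar S(\sigma_t,l)\ge T$, and an index $l\le-Y_t-K_2$ gives $\bar S(\sigma_t,l)\le T$. By Lemma 3(c), Step 1 therefore succeeds whenever $Y_t\le\delta n/2$. Let $l_t$ be the index used at operation $t$ if that operation is regular. Put $l_t=0$ otherwise, and put $l_0=0$. Since Step 1 minimizes $|l|$, we always have

$$|l_t|\le Y_t+O(1). \tag{12}$$

Lemma 5, a union bound over $l$, and Lemma 6 show that Step 2 fails at operation $t$ with probability at most $n^{O(1)}\mathrm e^{-2n}$. A reset that contains operation $t$ begins at $t$ or at $t-1$. Hence

$$\Pr\{t\text{ is not regular}\}\le n^{O(1)}\bigl(\mathrm e^{-\delta^2n/(4\rho^2)}+\mathrm e^{-2n}\bigr). \tag{13}$$

At a regular operation, $k$ is $l_{t-1}$ or 0. Lemma 3(d) gives

$$g_t\le3\varepsilon\le3\exp\Bigl\{-nH+2\eta n+|\theta l_t|+\frac{K(l_t^2+l_{t-1}^2)}n\Bigr\}. \tag{14}$$

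(i) Choose $\delta$ and $\eta$ so small that $2\eta+|\theta|\delta+2K\delta^2<H-R$. By Eq. (14), every regular operation meets the tolerance. Equation (13) completes the proof.

(ii) Keep $\delta$ as in Section 4.1, and put $\rho_0=\min\{\delta/3,(8K)^{-1/2}\}$. By Eq. (13), resets contribute at most $n^{O(1)}\mathrm e^{-2n}$ to $\mathbb Eg_t$. This is negligible, because $H\le\log3<2$.

For regular operations we use $|\theta l_t|\le\theta^2\rho^2n+l_t^2/(4\rho^2n)$ and $K\le1/(8\rho^2)$. With $X_t=\exp\{3l_t^2/(4\rho^2n)\}$, Eq. (14) yields

$$g_t\le3\,\mathrm e^{-n(H-\theta^2\rho^2-2\eta)}\sqrt{X_tX_{t-1}}.$$

Since $Y_t=O(n)$, Eq. (12) gives $X_t=O(1)\exp\{3Y_t^2/(4\rho^2n)\}$. Integrating the tail bound (11) gives $\mathbb EX_t=n^{O(1)}$. By the Cauchy–Schwarz inequality,

$$\sup_t\mathbb Eg_t\le n^{O(1)}\,\mathrm e^{-n(H-\theta^2\rho^2-2\eta)}.$$

This holds for every small fixed $\eta$ and all large $n$, and $\rho_0$ does not depend on $\eta$. Letting $\eta$ tend to zero sufficiently slowly proves the claim. ■

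## 5. Comparison of the Types

For a given target, the operator can change the load by changing the mean weight fed into a hopper. At the tuned load, the upper and lower bounds on the mean excess meet.

**Corollary 1** Let $\tau=\tau^*$, and assume one of the following.

(a) The spread $\rho$ is at most a positive constant that depends only on the type and $L$.

(b) $L=\infty$, and the weights lie in $[35,55]$ and have mean 45.

Then the infimum of $\limsup_{N\to\infty}\mathbb E\,\bar g_N$ is $\lambda^{-n+o(n)}$, both over on-line and over off-line policies. No other load, and no assignment of different densities bounded by $M$ to the slots, gives a better exponent.

**Proof.** The lower bounds follow from Eq. (5) and Fatou's lemma. In case (a), Eq. (1) holds for small $\rho$, since $a/\mu\ge1-\rho$. Theorem 2(ii) then applies with $\theta=0$.

In case (b), we have $\rho=4/9$, and $p$ is uniform on the moves. We take the following values in Eq. (7), listing the keeping move first and, for the upright type, the clearing move last.

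| Type | $\tau^*$ | $d$ | $K$ |
|---|---|---|---|
| Single | $1/2$ | $(-1,1)$ | $4$ |
| Upright | $1$ | $(-1/2,0,1/2)$ | $3/2$ |
| Diagonal | $2/3$ | $(-1,1/2,1/2)$ | $9/2$ |

Equation (1) holds in each case. Take $\delta=0.3\tau^*$. For large $B$, all entries of $x^l$ stay above a fixed positive multiple of $n$, which is all that Lemma 3 needs. Also $2K\delta^2<H/2$.

Step 1 never fails, because $0.7\cdot55<45<1.3\cdot35$. So resets have probability at most $n^{O(1)}\mathrm e^{-2n}$. The term $l_{t-1}^2$ is absent from Eq. (14), since $k=0$. Finally $K<81/16=\rho^{-2}$, so Eqs. (11) and (12) give $\mathbb E\exp(Kl_t^2/n)=n^{O(1)}$. The conclusion follows as before. ■

The range in case (b) is the one used in the experiments of Ref. (1). Table 1 lists the Perron eigenvalues of the graphs of Section 2.3.

**Table 1** The base $\lambda$ at the tuned load (rounded)

| Type | $L=3$ | $L=4$ | $L=5$ | $L=\infty$ |
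|---|---|---|---|---|
| Single | 1.839 | 1.928 | 1.966 | 2 |
| Diagonal | 1.839 | 2.334 | 2.608 | 3 |
| Upright | 2.718 | 2.891 | 2.958 | 3 |

For $L=3$, the single and diagonal types both have $\lambda^3=\lambda^2+\lambda+1$. Under this limit, diagonal boosters do not improve the exponent at all, while upright boosters improve it considerably. The order of the two double-layered types is described in general as follows.

**Corollary 2** (i) For every finite $L\ge3$, the upright type has a strictly larger $\lambda$ than the diagonal type.

(ii) For $L=\infty$ and $0<\tau<2/3$, the diagonal type has a strictly larger capacity $H(\tau)$ than the upright type.

**Proof.** (i) The number $\lambda$ is the growth rate of the move sequences of a slot. An upright slot releases items in their order of arrival. Its move sequences are therefore the words over $\{0,1,2\}$ in which any $L$ consecutive letters have sum at least 2.

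In a diagonal slot, label the two items 1 and 2, and let a new item inherit the label of the released one. Record the released label at each move, or 0 if nothing is released. We obtain the words in which any $L$ consecutive letters include both 1 and 2. These form a subset of the upright words, and they never contain $L$ consecutive letters 1, which the upright type allows.

The upright words are the labels of paths in a strongly connected graph, so they form an irreducible sofic shift. A proper subshift of such a shift has strictly smaller entropy (Ref. (18), Corollary 4.4.9).

(ii) For the diagonal type, the infimum in Eq. (2) is attained at $z=\mathrm e^\theta=\tau/(2-2\tau)<1$. At this point $1+z+z^2<1+2z$, so the infimum for the upright type is smaller. ■

The experiments of Ref. (1) with $n\ge10$ have loads of at most $0.4$ and no hard limit on durations. In them, the accomplished rate of the diagonal type is at least that of the upright type. This agrees in direction with Corollary 2(ii), although our asymptotic results make no numerical prediction at those sizes.

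## 6. Conclusions

In this paper, we studied unlimited series of packing operations with independent weights of bounded density and a target proportional to the number of slots. Under Eq. (1), the threshold exponent for the sustainable tolerance is the capacity of one slot, for on-line and off-line policies alike. For a sufficiently narrow range of weights and a tuned feed, the capacity also gives the exact exponent of the mean excess. The value of a booster and the cost of a freshness limit can then be read from the eigenvalue of a small matrix.

Three questions remain open. Away from the tuned load, our bounds on the exponent of the mean excess differ by $\theta^2\rho^2$. For finite $L$, we have not determined how wide a range of weights Corollary 1 allows. Finally, our results do not cover a fixed target weight with a growing number of slots.
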